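# Learning Bayes-Optimal Linear Scoring Functions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the best possible ranking rule is given by a linear scoring function. We show that a linear scoring function with nearly the same misranking risk can then be learned in polynomial time, for every distribution of the instances and without any margin, norm or smoothness condition. When the labels take two or three values, nothing else is assumed. For general pairwise comparisons, in which each instance is seen once, a relaxed triangle inequality on the preferences suffices. This covers Massart noise, for which the corresponding classification problem is believed to be intractable. For monotone preferences, which include bipartite ranking and the model behind the maximum rank correlation estimator, the sample size is also independent of the bit length of the data. Two reductions from Massart classification mark the limits: four label values make the problem hard, and under Massart noise the sample size of an efficient learner must grow with the bit length.

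## 1 Introduction

Ranking asks for a scoring function $f$ that orders instances as their labels do. For independent examples $(X,Y)$ and $(X',Y')$, its quality is measured by the misranking risk

$$R(f):=\mathbb P\{(Y-Y')(f(X)-f(X'))<0\}+\tfrac12\mathbb P\{Y\ne Y',\ f(X)=f(X')\}.\tag{1}$$

The empirical version of this risk is a U-statistic. Clémençon, Lugosi and Vayatis [7] analyze its minimizers. Peel, Anthoine and Ralaivola [20] give confidence intervals with which candidate scoring functions can be tested and raced. To produce linear candidates, they minimize a squared surrogate, which can miss the optimal ranking even without noise (Example 4). Minimizing the empirical risk itself over linear functions is NP-hard [24].

This leaves a basic question. *If some linear scoring function is Bayes optimal, can a nearly optimal one be found in polynomial time?*

For classification the answer is believed to be negative, even when every label is flipped with probability bounded away from $1/2$ (Massart noise) [6, 9, 10]. Efficient algorithms reach the upper bound on the noise rate, but not the Bayes risk [6, 8]. Applying them to the differences $X-X'$ gives only that weaker guarantee.

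The other positive results we know need more structure. Single-index methods [17, 18, 19] take time polynomial in a Lipschitz constant, which can be exponential in the bit length of the data. Other methods assume a constant noise rate [2], a log-concave distribution [1], or many comparisons per instance [5, 16].

We answer the question for arbitrary distributions.

1. The Bayes risk can be approached in polynomial time, by a linear function, whenever the preferences satisfy a relaxed triangle inequality (Theorem 2). This condition is automatic for two or three labels, and it holds for comparisons with Massart noise.
2. For monotone preferences, a sample of size polynomial in the dimension and the inverse accuracy suffices, whatever the bit length (Theorem 3).
3. The triangle inequality cannot be dropped, even with four labels, and the bit length cannot be removed from the sample size in Theorem 2, unless Massart classification is tractable (Propositions 2 and 3).

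To our knowledge these results are new. Ranking differs from classification because the two members of a pair are independent. Any linear function therefore nearly ties many pairs, and perceptron updates on those pairs move toward the target at little cost in norm. In classification, the data may avoid the current decision boundary altogether.

Section 2 presents the noise models and two known geometric tools. Section 3 gives the algorithms. Section 4 derives the consequences for labelled data and for noisy comparisons, together with the reductions.

## 2 Background

### 2.1 Notation

An example is a triple $(X,X',B)$, where $X,X'$ are independent with law $\mu$ on $\mathcal X\subseteq\mathbb R^d$ and $B\in\{-1,0,1\}$. The learner receives i.i.d. examples. The *preference function*

$$\Delta(x,x'):=\mathbb E[B\mid X=x,X'=x']$$

is assumed antisymmetric, and $\Delta^+$ is its positive part. Labelled data are read in disjoint pairs, with $B=\operatorname{sgn}(Y-Y')$.

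The risk $R(f):=\frac12\mathbb E[|B|-B\operatorname{sgn}(f(X)-f(X'))]$ extends (1). The Bayes risk over all rules on pairs is $R^*:=\frac12\mathbb E[|B|-|\Delta|]$. By antisymmetry, the excess risk $\mathcal E(f):=R(f)-R^*$ satisfies

$$\mathbb E[\Delta^+;\,f(X)\le f(X')]\ \le\ \mathcal E(f)\ \le\ 2\,\mathbb E[\Delta^+;\,f(X)\le f(X')].\tag{2}$$

We write $\bar d:=d+1$, $\tilde x:=(x,1)$ and $\mu_C:=\mu(\cdot\mid C)$. The data are *$b$-bit* if $\mathcal X\subseteq\mathbb Z^d\cap[-2^b,2^b]^d$.

**Sampling conventions.** Our algorithms condition only on sets that have inverse polynomial mass and an efficient membership test. Conditional examples are obtained by rejection, and bounded expectations are estimated on fresh examples. Each such step, and each statement said to hold *with high probability* (w.h.p.), fails with probability $O(\delta_0)$ at a cost polynomial in $\ln(1/\delta_0)$.

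We fix an inverse polynomial $\delta_0$ for which these failures have total probability below $1/10$, and we abort runs that exceed their time bound. Constant success probability is enough. To raise it to $1-\delta$, make $O(\ln(1/\delta))$ runs and keep the output with the least risk on a test set.

### 2.2 Noise Models and Geometric Tools

**Definition 1.** Let $s(x)=\langle w,x\rangle$, with $w$ unknown. The preferences are

- *linear* if $\Delta(x,x')>0$ implies $s(x)>s(x')$;
- *$\kappa$-triangular*, with $\kappa\ge1$, if $\Delta^+(x,z)\le\kappa(\Delta^+(x,y)+\Delta^+(y,z))$ for all $x,y,z\in\mathcal X$;
- *monotone* if $\Delta(x,x')=\Psi(s(x),s(x'))$, with $\Psi$ antisymmetric and nondecreasing in its first argument.

*Remark 1.* By (2), linearity means, up to null sets, that $s$ is Bayes optimal. Triangularity is a form of the relaxed transitivity and triangle conditions of [23]. Monotonicity corresponds to strong stochastic transitivity [21], and it implies linearity.

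*Example 1 (few labels).* Let $p_1,p_2,p_3$ be the conditional probabilities of three ordered labels. Put $r:=1+p_2$ and $\eta:=(p_2+p_3)/r$. Expanding gives (cf. [22])

$$\Delta(x,x')=r(x)r(x')(\eta(x)-\eta(x')).\tag{3}$$

Since $1\le r\le2$, the preferences are $2$-triangular. With two labels, $r=1$.

*Example 2 (Massart comparisons).* Suppose that the preferences are linear and that $\Delta(x,x')\ge\gamma$ whenever $s(x)>s(x')$. The noise may otherwise depend arbitrarily on the pair. If $s(x)>s(z)$, then $s(x)>s(y)$ or $s(y)>s(z)$, so $\kappa=1/\gamma$ works.

*Example 3 (unknown link).* Let $\Delta(x,x')=F(s(x)-s(x'))$, with $F$ odd, nondecreasing and concave on $\mathbb R_+$, as in the Bradley–Terry and Thurstone models. Then $\kappa=1$ works. If an adversary multiplies $\Delta$ by any symmetric function with values in $[\gamma,1]$, then $\kappa=1/\gamma$ works.

*Example 4 (the squared surrogate).* Put the negative class at the origin and spread the positive class uniformly on $(1,0),(0,1),(6,2)$. The vector $(1,1)$ ranks perfectly. The minimizer of $\mathbb E(1-(Y-Y')\langle v,X-X'\rangle)^2$ is a positive multiple of $(-1,27)$, which misranks a third of the positive–negative pairs.

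The first tool is outlier removal [2, 13]. We include a proof of the form that we need.

**Lemma 1** (Outlier removal). *For $b$-bit data there is $\beta\le1/24$, with $1/\beta$ polynomial in $d,b,\ln(1/\delta_0)$, for which the following holds. Given $C$, one can find w.h.p. a set $K\subseteq C$ with $\mu_C(K)\ge1/2$ and an affine map $z$ with $\|z\|\le1$ on $K$. Either $s$ is constant on $K$ or, after an increasing affine change of $s$, we have $s=\langle v,z\rangle$ on $K$, with $\|v\|=1$ and*

$$\mu_K(s\ge\beta)\ge3\beta,\qquad\mu_K(s\le-\beta)\ge3\beta.\tag{4}$$

*Proof.* Take $\Lambda:=\lceil c_0\bar d^2(b+\ln(2\bar d/\delta_0))\rceil$ with $c_0$ a large constant, and draw $N:=\Lambda^3$ points from $\mu_C$. Let $M:=\sum\tilde x_i\tilde x_i^\top$ over the points still present. As long as one of them has leverage $\ell:=\tilde x_i^\top M^\dagger\tilde x_i>\Lambda/N$, delete it.

The product of the nonzero eigenvalues of $M$ is an integer between $1$ and $(N\bar d4^b)^{\bar d}$. A deletion either lowers the rank or multiplies this product by $1-\ell$. Hence at most $\bar d+(N/\Lambda)\bar d^2\ln(N\bar d4^b)\le N/4$ points are deleted.

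Set $z(x):=\sqrt{N/\Lambda}\,(M^\dagger)^{1/2}\tilde x$ and $K:=\{x\in C:\tilde x\in\operatorname{range}M,\ \|z(x)\|\le1\}$. Center $s$ on the surviving points. On $K$ it equals $\langle v,z\rangle$ for some $v\in\operatorname{range}M$. If $v\ne0$, rescale so that $\|v\|=1$.

The surviving values then satisfy $|s_i|\le1$, $\sum s_i=0$ and $\sum s_i^2=N/\Lambda$, so $\sum s_i^+\ge N/(2\Lambda)$. At least $N/(4\Lambda)$ of them are therefore at least $1/(4\Lambda)$, and the same holds for $-s$.

Sets defined by three polynomial inequalities of degree at most two have VC dimension $O(d^2)$. W.h.p. their empirical and true masses differ by at most $1/(8\Lambda)$ [4]. The claims follow with $\beta:=1/(24\Lambda)$. $\square$

We will use only inner products between values of $z$. These are rational numbers of polynomial size.

The second tool is the Forster transform, which was used in [11] to remove the bit length from sample sizes.

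**Theorem 1** (Forster transform [12]). *Given a multiset $\mathcal R$ of nonzero vectors in $\mathbb R^{\bar d}$, a randomized strongly polynomial algorithm finds w.h.p. a subspace $V$ of dimension $k\ge1$ and an invertible linear map $A:V\to\mathbb R^k$ such that $Q:=\mathcal R\cap V$ satisfies $|Q|\ge k|\mathcal R|/\bar d$ and*

$$\sum_{y\in Q}\frac{\langle v,Ay\rangle^2}{\|Ay\|^2}\ge\frac{|Q|}{2k}\quad\text{for every unit vector }v.$$

The algorithm of [12] returns either such a map or a proper subspace holding more than its proportional share of the vectors. Recursing on that subspace gives the form above.

## 3 Main Results

Both algorithms first learn a nonlinear score and then use it to generate linear constraints. We begin with this last step, which is a standard device. Put $m_\varepsilon:=\lceil c_1(d/\varepsilon)\ln(2/\varepsilon)\rceil$, with $c_1$ a large constant.

**Lemma 2** (From marked pairs to a linear score). *Suppose that a possibly randomized rule marks ordered pairs so that*

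$$\mathbb E[\Delta^+;\text{ unmarked}]\le\varepsilon,\qquad\mathbb P\{\text{marked},\ s(X)\le s(X')\}\le\frac1{20m_\varepsilon}.\tag{5}$$

*Draw $m_\varepsilon$ pairs and impose $\langle\hat w,x-x'\rangle\ge1$ on the marked ones. With probability at least $0.9$, this linear program is feasible and every solution has excess risk at most $4\varepsilon$.*

*Proof.* With probability at least $0.95$, a multiple of $w$ is feasible. The events $\{\text{marked},\ \langle\hat w,X-X'\rangle\le0\}$ form a class of VC dimension at most $d$. By the $\varepsilon$-net theorem [3], with probability at least $0.95$ each of them that misses the sample has mass at most $\varepsilon$. Now apply (2). $\square$

### 3.1 Learning Triangular Preferences

**Theorem 2.** *There is an algorithm that takes $d,b,\kappa,\varepsilon,\delta$ as input and runs in time polynomial in $d,b,\kappa,1/\varepsilon,\ln(1/\delta)$, with the following guarantee. For every $b$-bit distribution with linear, $\kappa$-triangular preferences, it returns $\hat w$ such that, with probability at least $1-\delta$,*

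$$R(\langle\hat w,\cdot\rangle)\le R^*+\varepsilon.$$

For probability measures $P,Q$, let

$$D(P,Q):=\iint\Delta^+\,dP\,dQ,\qquad\Delta(P,Q):=D(P,Q)-D(Q,P).$$

As an argument of these functions, a set $C$ stands for $\mu_C$ and a point for its Dirac mass. Integrating the triangle condition gives

$$D(P,P')\le\kappa\big(D(P,Q)+D(Q,P')\big).\tag{6}$$

With two intermediate measures, the same bound holds with $\kappa^2$ and three terms.

The algorithm is a selection sort. It repeatedly extracts from the remaining set $C$ a subset $A$ for which $D(C,A)$ is small. The difficulty is that only $\Delta(C,A)$ can be estimated directly, and its two terms may cancel. The next lemma lets us bound $D$ by comparing the top of one set with the bottom of the other.

**Lemma 3** (Certificate). *If $D(P,P')$, $D(Q',Q)$ and $\Delta(P',Q')$ are all at most $\alpha$, then $D(P,Q)^2\le5\kappa^3\alpha$.*

*Proof.* Take points $x,x',y,y'$. If $\Delta^+(x,y')=0$, then $\Delta^+(x,y)\le\kappa\Delta^+(y',y)$. Otherwise $\Delta^+(y',x)=0$, so $\Delta^+(y',x')\le\kappa\Delta^+(x,x')$. In both cases,

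$$\Delta^+(x,y)\,\Delta^+(y',x')\le\kappa\big(\Delta^+(x,x')+\Delta^+(y',y)\big).$$

Integration gives $D(P,Q)D(Q',P')\le2\kappa\alpha$. Moreover, (6) gives

$$D(P,Q)\le\kappa^2\big(2\alpha+D(P',Q')\big)\le\kappa^2\big(3\alpha+D(Q',P')\big).$$

Multiplying by $D(P,Q)\le1$ finishes the proof. $\square$

The core of the argument is to find a set that can safely be discarded when searching for the top of $C$.

**Lemma 4** (Elimination). *Given $C$ and $\tau,\delta_1\in(0,1)$, one can compute a set $W\subseteq C$ with $\mu_C(W)\ge\beta/40$ and a list of sets $C_j\subseteq C$ such that, apart from the failures allowed in Section 2.1 and an event of probability $\delta_1$,*

$$\min_jD(W,C_j)\le\tau.$$

*The numbers $1/\mu_C(C_j)$ are bounded by a fixed polynomial in $\kappa,1/\beta,1/\tau,1/\delta_1$. The running time is polynomial in these quantities and $1/\mu(C)$.*

*Proof.* Apply Lemma 1 and set

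$$\lambda:=\frac{\tau}{20\kappa},\qquad\sigma:=\frac{\lambda\beta}{80},\qquad\xi:=\Big(\frac{\sigma\beta}{\kappa}\Big)^2,\qquad T:=\Big\lceil\frac{6}{(\xi\delta_1)^2}\Big\rceil.$$

All sets constructed below lie in $K$. If $s$ is constant on $K$, then $\Delta$ vanishes on $K\times K$ and the bound on $D$ is trivial. We therefore assume $s=\langle v,z\rangle$ and (4).

*Step 1: a perceptron on near ties.* A vector $a$ with $\|a\|\le\sqrt{6T}$ cuts $K$ into at most $n_0:=2\lceil\sqrt{6T}\rceil+1$ slabs

$$C_j:=\{x\in K:\lfloor\langle a,z(x)\rangle\rfloor=j\}.$$

Estimate their $\mu_K$-masses within $\beta/(30n_0)$. Keep the slabs whose estimate is at least $2\beta/(3n_0)$, and normalize these estimates into a probability vector $p$. The dropped slabs have total mass at most $\beta$, and each kept slab satisfies

$$\mu_K(C_j)\ge\frac{\beta}{3n_0},\qquad\tfrac12\mu_K(C_j)\le p_j\le2\mu_K(C_j).\tag{7}$$

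Start from $a_1=0$. At each time $t\le T$, form the slabs of $a_t$, draw $j$ from $p$, and draw an example with $X,X'\in C_j$. Then set

$$a_{t+1}:=a_t+B\big(z(X)-z(X')\big).$$

The slabs have width one, so $\|a_{t+1}\|^2\le\|a_t\|^2+2+4$. Hence $\|a_t\|\le\sqrt{6T}$ throughout. The conditional mean of $\langle v,a_{t+1}-a_t\rangle$ is

$$\Gamma_t:=2\sum_jp_j\iint\Delta^+(x,y)\big(s(x)-s(y)\big)\,d\mu_{C_j}(x)\,d\mu_{C_j}(y)\ \ge0.$$

Thus $\mathbb E\sum_t\Gamma_t\le\sqrt{6T}$. Choose $t$ uniformly. By Markov's inequality, $\Gamma_t\le\xi$ with probability at least $1-\delta_1$, and we assume this from now on. The list consists of the kept slabs at time $t$. Write $D_{ij}:=D(C_i,C_j)$.

*Step 2: the set $W$.* Estimate every $\Delta(C_i,C_j)$ within $\lambda$, and say that $i$ *beats* $j$ if the estimate exceeds $2\lambda$. If $i$ beats $j$, then $D_{ij}>\lambda$ and $j$ does not beat $i$. If $i$ does not beat $j$, then $D_{ij}\le D_{ji}+3\lambda$.

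Let $\omega_i$ be the total $p$-weight of the slabs beaten by $i$. Order the slabs by increasing $\omega_i$, and let $I$ be the shortest initial segment with $p(I)\ge\beta/10$. Put $W:=\bigcup_{i\in I}C_i$. By (7), $\mu_C(W)\ge\beta/40$.

*Step 3: the slabs split into a lower and an upper group.* This step is part of the analysis only. Define

$$H_i(\theta):=\iint\Delta^+(x,y)\,\mathbb 1\{s(y)\le\theta<s(x)\}\,d\mu_{C_i}(x)\,d\mu_{C_i}(y).$$

Since $\int\sum_ip_iH_i(\theta)\,d\theta=\Gamma_t/2$, some $\theta\in(-\beta,\beta)$ has $\sum_ip_iH_i(\theta)\le\xi/(4\beta)$. Let $q_i:=\mu_{C_i}(s>\theta)$. By (4) and (7), both $\bar q:=\sum_ip_iq_i$ and $1-\bar q$ are at least $\beta$.

Whenever $s(y)\le\theta<s(y')$, we have for all $x,x'$

$$\Delta^+(x,x')\le\kappa^2\Big(\Delta^+(x,y)\mathbb 1\{s(x)>\theta\}+\Delta^+(y',x')\mathbb 1\{s(x')\le\theta\}\Big).\tag{8}$$

There are four cases to check.

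- If $s(x)\le\theta<s(x')$, the left side is zero.
- If both scores exceed $\theta$, apply triangularity through $y$ and use $\Delta^+(y,x')=0$.
- If neither does, apply it through $y'$ and use $\Delta^+(x,y')=0$.
- If $s(x')\le\theta<s(x)$, apply it through $y$ and $y'$ and use $\Delta^+(y,y')=0$.

Multiply (8) by $\mathbb 1\{s(y)\le\theta<s(y')\}$ and average over independent $x,y\in C_i$ and $x',y'\in C_j$. This yields

$$(1-q_i)\,q_j\,D_{ij}\le\kappa^2\big(H_i(\theta)+H_j(\theta)\big).$$

Let $U:=\bar q^{-1}\sum_jp_jq_j\mu_{C_j}$ and $e_i:=D(C_i,U)$. Summing the last inequality with weights $p_ip_j$ gives

$$\sum_ip_i(1-q_i)e_i\le\kappa^2\xi/\beta^2=\sigma^2.$$

The lower group is $G:=\{i:e_i\le\sigma\}$. We have $\sum_{i\notin G}p_i(1-q_i)\le\sigma$, so $g:=p(G)\ge\beta-\sigma\ge\beta/2$. Furthermore, for each $i\in G$,

$$\sum_{j\notin G}p_jD_{ij}\le\sum_jp_jq_jD_{ij}+\sum_{j\notin G}p_j(1-q_j)\le2\sigma.\tag{9}$$

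*Step 4: $W$ is dominated by $U$.* Victories inside $G$ have total weight at most $g^2/2$. By (9), each $i\in G$ beats weight at most $2\sigma/\lambda\le g/20$ outside $G$. The $p$-average of $\omega_i$ over $G$ is therefore at most $0.55g$.

By Markov's inequality, slabs of total weight at least $g/5\ge\beta/10$ have $\omega_i\le3g/4$. Hence every $i\in I$ has $\omega_i\le3g/4$, and so fails to beat members of $G$ of total weight at least $g/4$. For each such member $j$, (6) gives

$$e_i\le\kappa(D_{ij}+e_j)\le\kappa(D_{ji}+3\lambda+\sigma).$$

Averaging over these $j$,

$$e_i\le\kappa\Big(3\lambda+\sigma+\frac4g\sum_{j\in G}p_jD_{ji}\Big).$$

Use this bound on $I\setminus G$, and use $e_i\le\sigma$ on $I\cap G$. By (9) and $p(I)\ge\beta/10$,

$$\sum_{i\in I}p_ie_i\le\kappa\big((3\lambda+\sigma)p(I)+8\sigma\big)\le5\kappa\lambda\,p(I).$$

By (7), $D(W,U)\le20\kappa\lambda=\tau$. Since $U$ is a mixture of listed slabs, one of them satisfies the claim. $\square$

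**Lemma 5** (Upper and lower lists). *For $\alpha\in(0,1)$ there is $\pi(\alpha)$, inverse polynomial in $\kappa,1/\beta,1/\alpha$, with the following property. Given $C$, one can compute w.h.p. in polynomial time a list of subsets of $C$, each of $\mu_C$-mass at least $\pi(\alpha)$, that contains a set $A$ with $D(C,A)\le\alpha$. The same holds with $D(A,C)$ in place of $D(C,A)$.*

We call these an *upper* and a *lower $\alpha$-list* of $C$.

*Proof.* Put $\rho:=\alpha/(3\kappa)$. Apply Lemma 4 with $\tau=\rho^2$, record the slabs, remove $W$, and repeat on the remainder. By estimating its $\mu_C$-mass, we continue only if this mass is at least $\rho/2$ and stop only if it is at most $\rho$. There are at most $n_1:=1+\lceil(40/\beta)\ln(2/\rho)\rceil$ rounds. With $\delta_1=1/(2n_1)$, all of them succeed with probability at least $1/2$. The recorded slabs have the required mass.

Suppose that all rounds succeed. The set $Z:=\{x\in C:\mu_C(s>s(x))\le2\rho\}$ has $\mu_C$-mass at least $2\rho$, of which at least $\rho$ is removed. So some round has $\mu(Z\cap W)\ge\rho\,\mu(W)$. Let $A$ be a slab of that round with $D(W,A)\le\rho^2$. Then $D(Z\cap W,A)\le\rho$, while linearity gives $D(C,Z\cap W)\le2\rho$. By (6), $D(C,A)\le\alpha$.

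Merging the lists of $\lceil\log_2(1/\delta_0)\rceil$ independent runs gives the claim w.h.p. For lower lists, replace $(B,w)$ by $(-B,-w)$. $\square$

*Proof of Theorem 2.* Let $\varepsilon'$ be an inverse polynomial to be fixed at the end, and put $\alpha:=\varepsilon'^2/(5\kappa^3)$.

*Selecting a top set.* Given $C$, compute an upper $\alpha$-list $\mathcal L$ and an upper $(\alpha\pi(\alpha)^2/2)$-list $\mathcal L'$. For every $A\in\mathcal L'$, compute a lower $\alpha$-list $\mathcal L_A$ of $A$. Estimate $\Delta(P',Q')$ within $\alpha/4$ for all $P'\in\mathcal L$ and $Q'\in\mathcal L_A$. Accept $A$ if all its estimates are at most $3\alpha/4$.

The set $A$ promised by $\mathcal L'$ is accepted, because

$$\Delta(P',Q')\le D(P',Q')\le D(C,A)/\pi(\alpha)^2\le\alpha/2.$$

Conversely, suppose that $A$ is accepted. Apply Lemma 3 to $C$, $A$ and the sets promised by $\mathcal L$ and $\mathcal L_A$. It gives $D(C,A)\le\varepsilon'$.

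*Sorting.* Start from $C_1=\mathcal X$. Select an accepted set $A_t\subseteq C_t$ and put $C_{t+1}:=C_t\setminus A_t$, until the remainder has mass at most $\varepsilon'$. Each round removes an inverse polynomial fraction, so there are polynomially many rounds. Let $h:=-t$ on $A_t$, and give the remainder a lower score than all the $A_t$. Then

$$\mathbb E[\Delta^+;\,h(X)\le h(X')]\le\sum_t\mu(A_t)D(C_t,A_t)+\varepsilon'\le2\varepsilon'.\tag{10}$$

*Marking pairs.* Put $L:=\lceil56/\varepsilon\rceil$, $\lambda:=\varepsilon/(12\kappa^2)$ and $\iota:=8L^2\varepsilon'$. Choose $\varepsilon'$ so that $2\kappa^2\iota/\lambda\le1/(20m_\varepsilon)$. In particular, $\iota\le\lambda$.

Break ties in $h$ at random. Using empirical quantiles, cut the instances into consecutive blocks $G_1,\dots,G_L$ of decreasing score, with masses in $[1/(2L),2/L]$. Now write $D_{ij}:=D(G_i,G_j)$. By (10), $D_{ij}\le\iota$ whenever $i>j$.

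Mark $G_i\times G_j$ if $j-i\ge3$ and an estimate of $\Delta(G_{i+1},G_{j-1})$, accurate within $\lambda$, exceeds $2\lambda$. We check the two conditions in (5).

Let $(x,x')$ lie in a marked product, with $s(x)\le s(x')$. Then $\Delta^+(x,x')=0$, so

$$\lambda<D_{i+1,j-1}\le\kappa^2\big(D(G_{i+1},x)+D(x',G_{j-1})\big).$$

The right side has mean at most $2\kappa^2\iota$ on $G_i\times G_j$. Markov's inequality gives the second condition.

If $j-i\ge3$ and $(i,j)$ is unmarked, then $D_{i+1,j-1}\le3\lambda+\iota$. For every $r\ge2$ with $i+r\le j-r$, it follows that

$$D_{i+r,j-r}\le\kappa^2\big(D_{i+r,i+1}+D_{i+1,j-1}+D_{j-1,j-r}\big)\le6\kappa^2\lambda.$$

So for each value of $i+j$, at most two unmarked pairs with $j-i\ge3$ have $D_{ij}>6\kappa^2\lambda$. Together with the pairs having $0\le j-i\le2$, this makes at most $7L$ exceptions, of total mass at most $28/L$. Hence

$$\mathbb E[\Delta^+;\text{ unmarked}]\le28/L+6\kappa^2\lambda\le\varepsilon.$$

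Lemma 2 completes the proof, after rescaling $\varepsilon$. $\square$

### 3.2 Monotone Preferences and Bipartite Ranking

In the monotone case we can treat arbitrary real-valued data.

**Theorem 3.** *For every distribution on $\mathbb R^d$ with monotone preferences, one can find, with probability at least $1-\delta$, a linear scoring function of excess risk at most $\varepsilon$. The algorithm uses $\operatorname{poly}(d,1/\varepsilon,\ln(1/\delta))$ examples and arithmetic operations, and solves $O(\ln(2/\delta))$ linear programs. On $b$-bit data it runs in polynomial time, with a sample size independent of $b$.*

Call $\varphi$ a *monotone ridge function* if it is a nondecreasing function of some linear form. The proof rests on the fact that such a function cannot nearly cancel on all members of a small, explicit family of sets.

**Proposition 1.** *Given $x_1,\dots,x_N\in\mathbb R^d$, one can compute w.h.p., in strongly polynomial time, a family $\mathcal T$ of sets such that every monotone ridge function satisfies*

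$$\sum_{i=1}^N|\varphi(x_i)|\le\Lambda_N\max_{T\in\mathcal T}\Big|\sum_{x_i\in T}\varphi(x_i)\Big|,\qquad\Lambda_N:=136\,\bar d^2\ln(eN).\tag{11}$$

*Each set is given by a Boolean formula of size $O(\bar d\ln(eN))$ in polynomial inequalities of degree at most two.*

*Proof.* Let $\mathcal R$ be the multiset of remaining points, initially all of them. Apply Theorem 1 to their lifts $\tilde x$, and put $z:=A\tilde x/\|A\tilde x\|$. Let $r$ be the least radius for which

$$E:=\{x\in Q:\|A\tilde x\|\le r\}$$

has at least $|Q|/(8k)$ points. Add to $\mathcal T$ the set $E$ and the sets $\{x\in Q:\pm z_l>t\}$, for $l\le k$ and $t\ge0$. At most $N+1$ values of $t$ are needed for each $l$. Remove $E$ and repeat.

Since $|E|\ge|\mathcal R|/(8\bar d)$, there are at most $8\bar d\ln(eN)$ rounds. Each set extends to $\mathbb R^d$ through its defining inequalities.

Let $m$ be the maximum in (11). We claim that in every round

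$$\sum_E|\varphi|\le136\,\bar d^2\,m\,|E|/|\mathcal R|.\tag{12}$$

The ratios $|E|/|\mathcal R|$ sum to at most $\sum_{i\le N}1/i$, so (12) implies (11).

If $\varphi$ does not take both signs on $Q$, then $\sum_E|\varphi|\le m$ and (12) holds. Otherwise, let $\ell$ be the linear form underlying $\varphi$, and choose $\theta$ with $\varphi\cdot(\ell-\theta)\ge0$ on $Q$. After positive rescaling, $\ell-\theta=\langle v,A\tilde x\rangle$ on $Q$ for a unit vector $v$.

By Theorem 1, the set $F:=\{x\in Q:|\langle v,z\rangle|\ge1/(2\sqrt k)\}$ has at least $|Q|/(4k)$ points. Integrating the threshold sets over $t\in[0,1]$ gives $|\sum_Q\varphi z_l|\le2m$ for each $l$. Therefore

$$\sum_F|\varphi|\le2\sqrt k\sum_Q\varphi\,\langle v,z\rangle\le4km.$$

Fewer than $|Q|/(8k)$ points have $\|A\tilde x\|<r$. So some $x_0\in F$ has $\|A\tilde x_0\|\ge r$ and $|\varphi(x_0)|\le32k^2m/|Q|$. Assume $\langle v,A\tilde x_0\rangle>0$, the other case being symmetric.

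A point $x\in E$ with $\varphi(x)>\varphi(x_0)$ has $\langle v,A\tilde x\rangle>\langle v,A\tilde x_0\rangle$ by monotonicity. It also has $\|A\tilde x\|\le\|A\tilde x_0\|$, so it belongs to $F$. Hence

$$\sum_E\varphi^+\le|E|\,|\varphi(x_0)|+4km\le64k^2m\,|E|/|Q|.$$

Finally, $\sum_E|\varphi|\le2\sum_E\varphi^++m$. The bounds $k^2/|Q|\le\bar d^2/|\mathcal R|$ and $1\le8\bar d\,|E|/|\mathcal R|$ give (12). $\square$

*Proof of Theorem 3.* The first projection $\eta(x):=\mathbb E[B\mid X=x]$ is a monotone ridge function. We learn it first and then mark pairs.

*Tests for a distribution.* Apply Proposition 1 to $N$ points drawn from a law $\nu$. The intersections of the possible test sets with halfspaces form a class of VC dimension polynomial in $d$ and $\ln N$. The positive and negative parts of a bounded monotone ridge function are integrals of halfspace indicators. Given $\varepsilon'>0$, uniform convergence [4] thus provides a polynomial $N$ such that w.h.p.

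$$\mathbb E_\nu|\varphi|\le\Lambda_N\max_{T\in\mathcal T}|\mathbb E_\nu[\varphi;T]|+\varepsilon'\tag{13}$$

for all monotone ridge functions with $|\varphi|\le2$.

*Learning $\eta$.* We correct a predictor on its own level sets, as in [15, 18]. Put $\lambda:=1/\lceil3\Lambda_N/\varepsilon'\rceil$. The predictor $h$ takes values in $\lambda\mathbb Z\cap[-1,1]$ and starts at $0$.

Estimate the mass of each level set $\{h=c\}$ within $\varepsilon'\lambda$. For each level whose estimate is at least $2\varepsilon'\lambda$, build the tests for $\mu(\cdot\mid h=c)$ and estimate each $\mathbb E[(B-c)\mathbb 1_T\mid h=c]$ within $\lambda$. If an estimate exceeds $2\lambda$ in absolute value, move $h$ by $\lambda$ in its direction on $T\cap\{h=c\}$ and start over. Otherwise stop.

A correction keeps $h$ in $[-1,1]$ and lowers $\mathbb E(B-h(X))^2$ by at least $\lambda^2\mu(h=c)\ge\varepsilon'\lambda^3$. So there are at most $1/(\varepsilon'\lambda^3)$ corrections.

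At the end, (13) with $\varphi=\eta-c$ bounds the conditional $L^1$ error on each examined level by $2\varepsilon'$. The other levels have total mass at most $9\varepsilon'$. Hence $\mathbb E|h-\eta|\le20\varepsilon'$.

*Pairs with close projections.* We claim that for all $u>0$,

$$\mathbb E\big[|\Delta|;\ |\eta(X)-\eta(X')|\le u\big]\le6u.\tag{14}$$

By monotonicity, $\Delta(x,\cdot)-\Delta(y,\cdot)$ has constant sign, so its $L^1(\mu)$ norm is $|\eta(x)-\eta(y)|$. Let $J$ be a set on which $\eta$ varies by at most $2u$. We have the identity

$$2\Delta(x,y)=[\Delta(x,y)-\Delta(z,y)]+[\Delta(x,z)-\Delta(y,z)]+[\Delta(z,x)-\Delta(y,x)].$$

For independent $x,y,z$ with law $\mu_J$, each bracket has mean absolute value at most $2u/\mu(J)$. Thus $\mathbb E[|\Delta|;J\times J]\le3u\,\mu(J)$. Summing over the sets $J=\{ju\le\eta<(j+2)u\}$, $j\in\mathbb Z$, proves (14).

*Marking pairs.* Put $t:=\varepsilon/12$ and mark $(x,x')$ when $h(x)-h(x')>t$. Outside an event of probability $40\varepsilon'/t$, the errors of $h$ at $X$ and $X'$ sum to less than $t$. In that case a marked pair has $\eta(X)>\eta(X')$, and hence $s(X)>s(X')$. An unmarked pair with $\Delta>0$ has $0\le\eta(X)-\eta(X')\le2t$.

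By (14) and antisymmetry, $\mathbb E[\Delta^+;\text{ unmarked}]\le6t+40\varepsilon'/t$. Choose $\varepsilon'$ with $40\varepsilon'/t\le\min\{\varepsilon/2,\,1/(20m_\varepsilon)\}$ and apply Lemma 2. $\square$

*Remark 2.* Linear programming is inherent in returning a linear score. On noiseless bipartite data spread uniformly over $n$ points, an excess risk below $1/n^2$ forces a direction that strictly separates the two classes.

## 4 Applications and Discussion

We compare ranking with *optimal Massart classification*. In that problem one observes $b$-bit points $Z$ with labels $V\in\{-1,1\}$, where $\mathbb E[V\mid Z]\operatorname{sgn}\langle w,Z\rangle\ge\gamma$ for a fixed $\gamma\in(0,1)$. The task is to find any efficiently evaluable classifier within $\varepsilon$ of the Bayes error.

Statistical query algorithms need superpolynomial resources for this task [6, 9]. For real-valued inputs, it is also hard under the subexponential Learning With Errors assumption [10]. The two reductions below are unconditional, and they apply to learners that output any efficiently evaluable score.

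### 4.1 Ranking from Labels

**Corollary 1.** *The conclusion of Theorem 3 holds for the risk (1) in each of the following cases.*

*(a) The labels take at most three values, and some linear scoring function has risk $R^*$.*

*(b) $Y=G(\langle w,X\rangle,e)$, where the noise $e$ is independent of $X$ and the unknown function $G$ is nondecreasing in its first argument.*

*Proof.* In case (b), the preferences are monotone, with $\Psi(t,t')=\mathbb E\operatorname{sgn}(G(t,e)-G(t',e'))$.

Consider case (a) with two labels. By (2), $\eta(x)>\eta(x')$ implies $s(x)>s(x')$ for almost every pair, where $\eta$ is as in (3). For each rational $c$, the set $\{\eta>c\}$ therefore agrees almost everywhere with the preimage under $s$ of an upper half-line. So $\eta$ is almost everywhere a nondecreasing function of $s$, and the preferences are monotone.

With three labels, keep each example that has an extreme label with probability $1/2$. Keep every example that has the middle label, and give it one of the extreme labels by a fair coin. The resulting bipartite problem has marginal $r\,d\mu/\mathbb Er$ and posterior $\eta$. By (3), the original excess risk of any score equals $(\mathbb Er)^2\le4$ times its new excess risk. $\square$

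Case (b) contains Han's generalized regression model [14]. Excess risk is half the shortfall in Kendall's correlation between $Y$ and the score. The population criterion behind the maximum rank correlation estimator can thus be maximized within $\varepsilon$ in polynomial time, for every design.

The number three in case (a) is sharp, relative to Massart classification.

**Proposition 2.** *Suppose that excess risk $\varepsilon$ can be reached in time $\operatorname{poly}(d,b,1/\varepsilon)$ whenever the labels take four values and a linear scoring function has risk $R^*$. Then optimal Massart classification can be solved in polynomial time.*

*Proof.* We use three nontransitive dice on $\{1,2,3,4\}$:

$$\nu_+=(0,1,0,0),\qquad\nu_-=(\tfrac12,0,\tfrac12,0),\qquad\nu_0=(\tfrac47,0,0,\tfrac37).$$

The mean of $\operatorname{sgn}(Y-Y')$ is $0$ for $\nu_+$ against $\nu_-$, and it is $\pm1/7$ for $\nu_\pm$ against $\nu_0$.

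With probability $1/2$, output $X=0$ and $Y\sim\nu_0$. Otherwise draw $(Z,V)$ and output $X=Z$ and $Y\sim\nu_V$. Then $\Delta(z,z')=0$ and $\Delta(z,0)=\mathbb E[V\mid Z=z]/7$, so $\langle w,\cdot\rangle$ has risk $R^*$. For any score $f$, the classifier $\operatorname{sgn}(f(z)-f(0))$, with ties broken by a coin, has excess error $14\,\mathcal E(f)$. $\square$

### 4.2 Noisy Comparisons and Bit Length

By Theorem 2 and Example 2, Massart comparisons can be learned to excess risk $\varepsilon$ in time $\operatorname{poly}(d,b,1/\gamma,1/\varepsilon)$. The sample size depends on $b$, although empirical risk minimization needs only $O(d/\varepsilon^2)$ examples. For efficient algorithms, such a dependence appears to be necessary.

**Proposition 3.** *Fix $\gamma,c\in(0,1)$. Suppose that a polynomial-time algorithm learns Massart comparisons with parameter $\gamma$ to excess risk $\varepsilon$, with probability $2/3$, from $n\le b^{1-c}\operatorname{poly}(d,1/\varepsilon)$ examples. Then optimal Massart classification with parameter $\gamma$ can be solved in polynomial time.*

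*Proof.* Take a $b_0$-bit classification problem. By the usual bound on basic solutions of linear inequalities, we may assume $1\le|\langle w,Z\rangle|<M$, where $M$ is a known integer with $\ln M$ polynomial in $d$ and $b_0$.

Let $X:=M^JZ$, with $J$ independent and uniform on $\{1,\dots,N\}$. For two independent copies, set

$$B:=\begin{cases}V&\text{if }J>J',\\-V'&\text{if }J<J',\\\operatorname{sgn}\langle w,X-X'\rangle&\text{if }J=J'.\end{cases}$$

When $J>J'$, the signs of $\langle w,X-X'\rangle$ and $\langle w,Z\rangle$ agree. These are therefore Massart comparisons with parameter $\gamma$ and bit length $b=O(b_0+N\ln M)$.

Since $n$ is sublinear in $N$, some polynomial $N\ge3$ satisfies $n\le N/10$. With probability at least $0.9$, no sampled pair has $J=J'$, and the sample can be simulated without knowing $w$.

Let $f$ be the output. To classify $z$, draw $Z'$, draw $(J,J')$ conditioned on $J>J'$, and predict $\operatorname{sgn}(f(M^Jz)-f(M^{J'}Z'))$. Since $\mathbb P\{J>J'\}\ge1/3$, this prediction differs from the Bayes classifier with probability at most $6\,\mathcal E(f)/\gamma$. $\square$

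## 5 Conclusion

A Bayes-optimal linear ranking can be learned in polynomial time under every distribution, provided that the preferences satisfy a relaxed triangle inequality or are monotone. Relative to the hardness of Massart classification, three is the largest number of labels for which linearity alone is enough.

Two limitations remain. The polynomials have high degree, and we have not tried to optimize them. The results also require the Bayes rule to be linear, so they give no guarantee under arbitrary misspecification. The next question is how close an efficient algorithm can come, in the bipartite case, to the $O(d/\varepsilon^2)$ sample size of empirical risk minimization.
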